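# Fluctuations around typicality in interacting noisy quantum chains out of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $L$ qubits, driven by two particle reservoirs and subject to random charge-conserving gates, relaxes to a random density matrix. We determine its fluctuations at large $L$. The gate distribution is any phase-symmetric one that generates all charge-conserving two-qubit gates. The reservoirs are coupled at the mean hopping rate and have arbitrary distinct densities in $(0,1)$, producing a density gradient $g\sim1/L$. We prove that the noise variance of the expectation of every observable, local or not, is at most $Cg^2\log L$ times its variance in the mean state. For a cell of fixed size far from the ends, we prove that the reduced density matrix equals its mean plus $g$ times a random matrix, up to $o(g)$ in mean square. This matrix is the limit of an explicit equilibrium martingale. Its coherences decay with distance, so the Gaussian unitary ensemble found in equilibrium does not survive the current.

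**Introduction.–** Typicality asserts that a single state of a large quantum system looks locally like a statistical ensemble [1]. Bauer, Bernard and Jin [2] went beyond this law of large numbers. For closed, maximally noisy dynamics, they showed that reduced density matrices fluctuate according to the Gaussian unitary ensemble (GUE), with an exponentially small amplitude. Their argument uses the unitary invariance of the steady measure, which a current destroys. They left open the problem of finding the fluctuations in small cells of a system out of equilibrium.

For noisy free fermions the answer is known. In the open quantum symmetric simple exclusion process, coherences have variance of order $1/L$ and extend across the sample [3].

Less is known for interacting dynamics such as charge-conserving random circuits [4]. Gullans and Huse [5] argued, at small bias, that interactions restore local equilibrium. Circuit-to-circuit fluctuations have been studied by replica approximations and numerics [6,7], and rare empty regions have been identified as shelters for coherence [8]. A mesoscopic scaling theory of interacting exclusion processes was proposed in [9], and self-averaging of charge transfer in quantum exclusion processes is addressed in [10]. To our knowledge, neither the exact size nor the law of the local fluctuations has been established for an interacting, current-carrying steady state.

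This letter obtains both, at finite bias, for a class of chains of the Gullans–Huse type. The mechanism is that a site where two replicas of the system disagree acts as a which-path marker. Near such a site, interactions make common noise as dissipative as independent noise.

**Maximally noisy chains carrying a current.–** Let $\eta_x\in\{0,1\}$ be the occupation number at site $x=1,\dots,L$. Let $\mathsf G=U(1)\times U(2)\times U(1)$ be the group of two-qubit gates that conserve the number of particles. Each bond $b=(x,x+1)$ carries a Poisson clock of rate one. When it rings, an independent gate $U\in\mathsf G$ of law $m$ is applied. We assume:

* **(H1)** The law $m$ is invariant under conjugation by the phases $e^{i\varphi\eta_x}$.
* **(H2)** The support of $m$, together with the scalars, generates a dense subgroup of $\mathsf G$.

Condition (H2) is the maximal noise hypothesis of [2], imposed on a single bond. The Haar measure satisfies both conditions. Interactions may also be arbitrarily weak or rare, but free-fermion circuits are excluded.

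Let $p=\int|\langle01|U|10\rangle|^2dm>0$ be the mean hopping rate. The reservoirs act on observables through the Lindblad generator
$$p(\mathcal R^-_1-1)+p(\mathcal R^+_L-1),$$
where $\mathcal R_x^\pm$ averages site $x$ in the diagonal state of density $n_\pm$. We fix $0<\delta<1/2$, take $n_-\ne n_+$ in $[\delta,1-\delta]$, and set
$$g=\frac{n_+-n_-}{L+1}.$$
Constants $c,C,L_0$ depend only on $m$ and $\delta$, and $C_k$ depends also on $k$. Throughout, $L\ge L_0$.

By (H1), the averaged dynamics of diagonal observables is the symmetric simple exclusion process (SSEP). We write $\mu$ for its steady state, viewed as a diagonal density matrix, and $\mu(A)=\mathrm{Tr}\,\mu A$. The density profile is $\mu(\eta_x)=n_-+gx$. Let $\Phi_T$ be the random channel from time $-T$ to time $0$.

**Theorem 1.** *Assume (H1) and (H2). As $T\to\infty$, $\Phi_T(\rho_0)$ converges almost surely to a random state $\rho$ independent of $\rho_0$. Its law is the unique invariant measure and its mean is $\mu$. For every hermitian operator $A$ on the chain,*
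$$\mathbb E\big(\mathrm{Tr}\rho A-\mu(A)\big)^2\le Cg^2\log L\;\big(\mu(A^2)-\mu(A)^2\big).\tag{1}$$

In the maximally noisy closed system of [2], the ratio of these two variances is essentially the inverse dimension of the Hilbert space. Eq. (1) is the corresponding statement under a current. It applies in particular to the cosine and sine of any observable. Hence the Gaussian density fluctuations of the SSEP steady state, with their long-range correlations [11], are those of a single typical realisation of the noise.

To describe small cells, extend the same noise to the infinite chain $\mathbb Z$, without reservoirs. For a local observable $a$, let $\tilde a_T$ be its Heisenberg evolution through the gates in $[-T,0]$. Let $\pi_n$ be the diagonal product state of density $n\in[\delta,1-\delta]$, and define
$$\Xi^n_T(a)=\frac1{n(1-n)}\sum_{y\in\mathbb Z}y\;\pi_n\big((\eta_y-n)(\tilde a_T-a)\big).\tag{2}$$
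Almost surely, the sum has finitely many non-zero terms. It measures the displacement of the equilibrium charge response, in the spirit of McLennan's formula [12], but without averaging over the noise. Below, $\|\cdot\|_\infty$ is the operator norm and $\|\cdot\|_1$ the trace norm.

**Theorem 2.** *Assume (H1) and (H2).*

*(i) For $a$ supported on $k$ sites, $\Xi_T^n(a)$ is a martingale. It converges almost surely to a limit $\Xi^n(a)$, and for $T\ge1$,*
$$\mathbb E|\Xi^n(a)-\Xi_T^n(a)|^2\le C_k\|a\|_\infty^2T^{-1/6}.$$

*(ii) For any set $v$ of $k$ sites, the reduced density matrices satisfy $\mathbb E\|\rho_v-\mu_v\|_1^2\le C_kg^2$. If $v$ is an interval at distance $d\ge1$ from $\{1,L\}$, and $n=\mu(\eta_x)$ for some $x\in v$, then*
$$\mathbb E\big\|\rho_v-\mu_v-g\,\Xi^n_v\big\|_1^2\le C_k\,g^2d^{-1/30},\tag{3}$$
*where the matrix $\Xi_v^n$ is defined by $\mathrm{Tr}\,\Xi^n_va=\Xi^n(a)$.*

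*(iii) Let $a_{xy}=\sigma_x^+\sigma_y^-+\sigma_x^-\sigma_y^+$ for $x\neq y$. The variances of $\Xi^n(\eta_x)$ and $\Xi^n(a_{x,x+1})$ are at least $c$, whereas $\mathbb E\,\Xi^n(a_{xy})^2\le C|x-y|^{-1/6}$.*

Thus local fluctuations in the bulk have amplitude exactly of order $1/L$, against $1/\sqrt L$ for free fermions, and (1) is optimal up to the logarithm. The reservoirs enter the limit only through the local density and its gradient.

Since (3) holds on a common probability space, it also gives the joint law of several cells. By (i), distant cells become independent.

For the GUE, and for its Gibbs deformation in [2] built on $\pi_n$, the variance of $a_{xy}$ does not depend on $x,y$. By (iii), neither ensemble describes $\Xi_v^n$ for large $v$.

**Two replicas and their markers.–** We first express the variances through two replicas. Write $R_UA=U^*AU$, and set
$$\Pi_b=\text{Haar average of }R_U\text{ on }b,\qquad q_b=1-\Pi_b,\qquad D_b=1-\Pi_b\otimes\Pi_b.$$
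Let $A_t=\Phi_t^*(A)$. Then $\mathbb EA_t=P_tA$ with $P_t=e^{t\mathcal L}$, and $\mathbb E\,A_t\otimes A_t=e^{t\mathcal L_2}(A\otimes A)$, where
$$\mathcal L_2=\mathcal L_0+\sum_b\mathcal V_b,\qquad \mathcal L_0=\mathcal L\otimes1+1\otimes\mathcal L,\qquad\mathcal V_b=\int(R_U-1)^{\otimes2}dm .$$

Section A of the Supplementary Material shows that a gate on $b=(x,x+1)$ changes $\mu$ by
$$U\mu U^*-\mu=g\,\mu^b\otimes w_U,\qquad w_U=U\eta_{x+1}U^*-\eta_{x+1}.\tag{4}$$
Here $\mu^b$ is a probability distribution on the sites outside $b$, with $\mu^b\otimes1\le C\mu$. The operator $w_U$ is traceless and supported in the one-particle sector of $b$. Therefore $\mu^{\otimes2}(\mathcal L_2G)=\mathrm{Tr}\,\Sigma G$, where
$$\Sigma=\sum_b\Sigma_b,\qquad\Sigma_b=g^2(\mu^b)^{\otimes2}\otimes\int w_U^{\otimes 2}\,dm .$$

We use the scalar product $\langle A,B\rangle=\mu(A^*B)$ and its tensor square, with norm $\|\cdot\|$. Matrix units $|\zeta\rangle\langle\xi|$ are orthogonal, and each is weighted by the probability of its column $\xi$.

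Let $\mathcal W$ be the space of two-replica operators invariant under on-site phases applied to both replicas. Let $[\,\cdot\,]$ be the orthogonal projection on $\mathcal W$, and $\mathcal W_0$ the subspace of zero $\mu^{\otimes2}$-mean. By (H1), $[\,\cdot\,]$ commutes with the generators above and fixes $\Sigma_b$. A basis of $\mathcal W$ is given by the words in six one-site letters $|\zeta^1\zeta^2\rangle\langle\xi^1\xi^2|$, with superscripts labelling replicas:

* the *neutral* letters $|00\rangle\langle00|$ and $|11\rangle\langle11|$;
* the *markers* $|01\rangle\langle01|$ and $|10\rangle\langle10|$;
* the *exchanges* $|01\rangle\langle10|$ and $|10\rangle\langle01|$.

Let $M_y$ project on words with a marker at $y$. For $0\le r\le L/3$, let $N_{b,r}$ project on words with no marker on the $r$ sites next to $b$, on the side of the farther end of the chain. With $\theta=\sqrt{1-\delta}$,
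$$\|N_{b,r}[u\otimes B]\|\le\theta^r\|u\|_\infty\|B\|.\tag{5}$$
Indeed, a letter that is not a marker has $\xi^1=\zeta^2$. For each matrix element of $B$, this prescribes the column of $u$ on $r$ sites, an event of $\mu$-probability at most $(1-\delta)^r$.

Define the dissipations for common and for independent noise by
$$\mathcal E_b(F)=\int\|(R_U^{\otimes2}-1)F\|^2dm,\qquad\mathcal E=\sum_b\mathcal E_b+\mathcal E_\partial,\qquad\mathcal E_0(F)=\sum_b\|D_bF\|^2+\mathcal E_\partial(F),$$
where $\mathcal E_\partial(F)=\|F-(\mathcal R_1^-)^{\otimes2}F\|^2$. One has $\mathcal E\le C\mathcal E_0$. A marker gives a local converse: for $F\in\mathcal W$ and $y$ at distance $r\ge1$ from $b$,
$$\|M_yD_bF\|^2\le Cr\sum_{|b'-b|\le r}\mathcal E_{b'}(F).\tag{6}$$

We also use the generator in which the replicas receive independent gates wherever markers are missing,
$$\mathcal L^{(r)}=\mathcal L_0+\sum_b(1-N_{b,r})\mathcal V_b .$$
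Note that $\mathcal L^{(0)}=\mathcal L_0$. For $F\in\mathcal W_0$ and $0\le r\le L^{1/7}$,
$$\|F\|^2\le CL^2\mathcal E(F),\tag{7}$$
$$-\mathrm{Re}\langle F,\mathcal L_2F\rangle\ge c\,\mathcal E(F),\tag{8}$$
$$-\mathrm{Re}\langle F,\mathcal L^{(r)}F\rangle\ge c(1+r)^{-3}\mathcal E_0(F).\tag{9}$$
Estimates (6)–(9) are proved in Sections B and C.

**Typicality out of equilibrium.–** We prove Theorem 1 in three steps.

*The steady state.* Let $A$ be hermitian and $G_t=[\mathbb E\,A_t\otimes A_t]$. By (7) and (8),
$$\|G_t-\mu^{\otimes2}(G_t)\|\le e^{-ct/L^2}\|A\|_\infty^2.\tag{10}$$
The quantity $\mathbb E(\mu(A_t^2)-\mu(A_t)^2)$ is a linear function of $G_t$ that vanishes on constants, so it tends to zero. The convex hull of the spectrum of $A_t$ decreases with $t$. Hence $A_t$ converges almost surely to a scalar, which defines $\mathrm{Tr}\rho A$. This gives convergence and uniqueness.

Moreover $\mu(A_t)$ is a bounded martingale. So $\mathbb E\rho=\mu$, and
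$$\mathbb E\big(\mathrm{Tr}\rho A-\mu(A_T)\big)^2=\int_T^\infty\mathrm{Tr}(\Sigma G_t)\,dt.\tag{11}$$
By stationarity, the covariance $\mathcal C(G)=\mathbb E\,\mathrm{Tr}\big((\rho-\mu)^{\otimes2}G\big)$ obeys
$$\mathcal C(\mathcal L_2G)=-\mathrm{Tr}\,\Sigma G.\tag{12}$$

*A Hardy inequality.* Let $\ell_b=\langle u_b,\cdot\rangle$ be linear forms with $\ell_b\circ\Pi_b=0$ and $\|u_b\|_\infty\le1$. For $F\in\mathcal W_0$ we have $\langle u_b\otimes B,F\rangle=\langle[u_b\otimes B],D_bF\rangle$. Split the words according to the first marker beside $b$. By (5) and (6),
$$\|(\ell_b\otimes1)F\|\le C\sum_{r\ge1}\theta^r\Big(r\sum_{|b'-b|\le r}\mathcal E_{b'}(F)\Big)^{1/2}+C\theta^{L/3}\|F\|.$$
Squaring, summing over $b$ and using (7) gives
$$\sum_b\|(\ell_b\otimes1)F\|^2\le C\mathcal E(F).\tag{13}$$

Now introduce the symmetric scalar product $(A,B)=\mathrm{Tr}(\mu^{1/2}A^*\mu^{1/2}B)$, and set
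$$z_{b,U}=\mu^{-1/2}(U\mu U^*-\mu)\mu^{-1/2},\qquad\mathcal MA=\sum_b\int z_{b,U}\,(z_{b,U},A)\,dm.$$
By (4), the forms $(z_{b,U},\cdot)$ and $\langle z_{b,U},\cdot\rangle$ are both of the above type, up to a factor $C|g|$. Hence $|\langle F,(\mathcal M\otimes1)F\rangle|\le Cg^2\mathcal E(F)$.

Let $\mathcal PF=[F]-\mu^{\otimes2}(F)$, a projection that is orthogonal for both scalar products. By (7) and (8), for a small $c_1>0$ the operator
$$\mathcal P\big(\mathcal L_2+c_1L^{-2}+c_1g^{-2}\mathcal M\otimes1\big)\mathcal P$$
generates contractions for $\|\cdot\|$, which weights matrix elements by their column. It commutes with $F\mapsto F^*$, so the same holds for the norm that weights them by their row.

The Stein–Weiss theorem [13] states that a map that is an $L^2$ contraction for two choices of weights is one for their geometric mean. Here the geometric mean gives $(\cdot,\cdot)$. Thus, on $\mathcal W_0$,
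$$-\mathrm{Re}(F,\mathcal L_2F)\ge c_1L^{-2}(F,F)+c_1g^{-2}(F,(\mathcal M\otimes1)F).\tag{14}$$
The Kadison–Schwarz inequality and the stationarity of $\mu$ give $\mathbb E\|B_t\|^2\le\|B\|^2$ for every operator $B$. The same interpolation yields
$$\mathbb E(B_t,B_t)\le(B,B).\tag{15}$$

*Exponentiating the covariance.* The last step is a matrix analogue of the exponential integrability of potentials that obey a Hardy inequality [14]. Diagonalise the covariance on hermitian operators of zero mean:
$$\mathcal C=\sum_i\lambda_i\,(e_i\otimes e_i,\cdot),\qquad\lambda_i\ge0,\qquad(e_i,e_j)=\delta_{ij}.$$
Put $\beta_i=(e_i,\mathcal Me_i)\ge0$, so that $\sum_i\beta_i\le Cg^2L$, and
$$W_{ij}=(e_j\otimes e_j,\mathcal L_2\,e_i\otimes e_i)=\tfrac d{dt}\mathbb E\big(e_j,(e_i)_t\big)^2\big|_{t=0}.$$
Then $W_{ij}\ge0$ for $j\ne i$. By (15), $\sum_jW_{ij}\le0$, and by (12), $\sum_jW_{ij}\lambda_j=-\beta_i$.

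Let $f(\lambda)=e^{s\lambda}-1$ with $s=c_1/(2g^2)$, and $f_i=f(\lambda_i)$. Convexity gives
$$\sum_jW_{ij}f_j\ge-f'(\lambda_i)\beta_i+\big(f_i-\lambda_if'(\lambda_i)\big)\sum_jW_{ij}\ge-s(1+f_i)\beta_i ,$$
because $f_i-\lambda_if'(\lambda_i)\le0$. The law of $\rho$ is invariant under on-site phases, so $F=\sum_if_i\,e_i\otimes e_i$ lies in $\mathcal W_0$. Multiplying by $f_i$ and summing,
$$-(F,\mathcal L_2F)\le s\sum_i\beta_i(2f_i^2+1).$$
Comparison with (14) leaves $\sum_if_i^2\le CL^3$. Hence $\lambda_i\le Cg^2\log L$ for all $i$. Since $(A,A)\le\mu(A^2)$ for hermitian $A$, this proves (1). ∎

**Fluctuations in small cells.–** Theorem 2 rests on the fact that a cell forgets old gates, uniformly in $L$. For hermitian $a$ supported on $k$ sites with $\|a\|_\infty\le1$, we claim that
$$\mathbb E\big(\mathrm{Tr}\rho a-\mu(a_T)\big)^2\le C_kg^2(1+T)^{-1/6},\qquad T\ge0.\tag{16}$$
In this section all constants may depend on $k$. The support of $a_t$ lies in its *cone*, a union of $k$ intervals whose ends move outwards as Poisson processes of rate one. The cone reaches distance $j$ with probability at most $Ce^{2t-j}$.

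*A Volterra equation.* Define maps between $\mathcal W$ and $\bigoplus_b\mathcal W$ by
$$\mathcal DF=(q_b^{\otimes2}F)_b,\qquad\mathcal D'\psi=\sum_bq_b^{\otimes2}\psi_b.$$
Let $G_t=[\mathbb E\,a_t\otimes a_t]$ and $\phi(t)=\mathcal DG_t$. By (4), $|\mathrm{Tr}\,\Sigma_bG_t|\le Cg^2\|\phi_b(t)\|$. Also, $\|\phi_b(t)\|$ is at most $C$ times the probability that $b$ meets the cone. Hence, for $T\ge1$ and $t\le2T$,
$$|\mathrm{Tr}\,\Sigma G_t|\le Cg^2\big(\sqrt T\,\|\phi(t)\|+e^{-T}\big).\tag{17}$$

Since $\mathcal V_b=q_b^{\otimes2}\mathcal V_bq_b^{\otimes2}$, Duhamel's formula reads
$$\phi=\phi^0+KV\phi.$$
Here $\phi^0(t)=\mathcal D[(P_ta)^{\otimes2}]$, $V=\bigoplus_b\mathcal V_b$, and $K$ is convolution in time with $\kappa(t)=\mathcal DP_t^{\otimes2}\mathcal D'$. Both $\phi^0$ and $\kappa$ involve independent replicas only. Section D shows that
$$\|\phi^0(t)\|\le C(1+t)^{-7/4},\qquad\|\kappa(t)\|\le Ct^{-1}(1+t)^{-3/4}.\tag{18}$$

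Fix $1\le T\le L^3$ and work in $L^2([0,2T])$, with norm $|\cdot|$. Take $r=\lceil C_0\log(2+T)\rceil$, with $C_0$ such that $\theta^r\le T^{-3}$. Split $V=V'+V''$, where $V''=\bigoplus_bN_{b,r}\mathcal V_b$. We show that
$$|K|\le C,\qquad|(1-KV')^{-1}|\le Cr^3.\tag{19}$$

The projection $q_b$ is self-adjoint for the weight $\Pi_b\mu=\mu(1+O(g))$, so its adjoint is $q_b^*=q_b+O(g)$. Together with (7), this gives, for $F\in\mathcal W_0$,
$$\|\mathcal DF\|^2+\|\mathcal D'^*F\|^2\le C\mathcal E_0(F)+Cg^4L\|F\|^2\le C\mathcal E_0(F).$$
Let $\dot H=\mathcal L^{(r)}H+\mathcal D'\psi$ with $H(0)=0$. By (9),
$$\tfrac d{dt}\|\mathcal PH\|^2\le-c(1+r)^{-3}\mathcal E_0(H)+C\|\psi\|\,\mathcal E_0(H)^{1/2}.$$
Integrating yields $|\mathcal DH|\le C(1+r)^3|\psi|$. Replacing $r$ by $0$ bounds $K$. Choosing $\psi=V'\chi$ gives $(1-KV')^{-1}\chi=\chi+\mathcal DH$, and (19) follows.

*Decay in time.* The operator $\mathcal V_bG_t$ is an average of terms $[u\otimes u]$, with $u=(R_U-1)a_t$. So (5) and the cone bound give $\|V''\phi(t)\|\le C\theta^r\sqrt{1+t}$. Therefore
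$$(1-KV')\phi=\chi,\qquad\chi=\phi^0+KV''\phi,\qquad|(1+t)^{6/5}\chi|\le C.$$
In particular $|\phi|\le Cr^3$.

Let $\gamma=3/5$. By (18), $t^\gamma\|\kappa(t)\|$ is integrable and $t^{2\gamma}\|\kappa(t)\|$ is square integrable. For a weight $h(t)$,
$$(1-KV')h\phi=h\chi+(hK-Kh)V'\phi.$$
Take first $h=t^\gamma$. Since $t^\gamma-s^\gamma\le(t-s)^\gamma$, Young's inequality and (19) give $|t^\gamma\phi|\le Cr^6$. As $\gamma>1/2$, also $\int_0^{2T}\|\phi\|dt\le Cr^6$.

Take next $h=t^{2\gamma}$, and use
$$t^{2\gamma}-s^{2\gamma}\le(t-s)^{2\gamma}+2s^\gamma(t-s)^\gamma.$$
Each term produces a convolution of an $L^1$ function with an $L^2$ function, so $|t^{6/5}\phi|\le Cr^9$. With (17),
$$\int_T^{2T}|\mathrm{Tr}\,\Sigma G_t|\,dt\le Cg^2\big(r^9T^{-1/5}+Te^{-T}\big)\le Cg^2T^{-1/6}.$$
For $t\le1$, the cone bound gives $|\mathrm{Tr}\,\Sigma G_t|\le Cg^2$. For $t\ge L^3$, (10) gives $|\mathrm{Tr}\,\Sigma G_t|\le Cg^2Le^{-ct/L^2}\le Cg^2t^{-2}$. Summing over dyadic intervals in (11) proves (16).

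*Identification of the limit.* Suppose that the cone has not reached the ends of the chain, so that $a_t=\tilde a_t$. By (4), a gate $U$ on $b$ at time $-t$ changes $\mu(a_t)/g$ by
$$\mathrm{Tr}\big((\mu^b\otimes w_U)\,a_{t-}\big).$$
It changes $\Xi^n_t(a)$ by the same expression, with $\mu^b$ replaced by $\pi_n$ outside $b$. Indeed, conjugation by $U$ changes $\sum_yy\eta_y$ by $w_U$, and the factor of $\pi_n$ on $b$ equals $n(1-n)$ in the one-particle sector. The mean jump rate of $\Xi^n_t$ is proportional to $\sum_x\pi_n((\eta_x-\eta_{x+1})\tilde a_t)$, which telescopes to zero. Thus $\Xi^n_t$ is a martingale.

Now take $v,d,n$ as in (ii), with $a$ supported in $v$. Let $l$ be the length of the cone at time $T\ge1$, and $J$ the number of gates that have met it. Their moments of order $j$ are $O(T^j)$ and $O(T^{2j})$ respectively.

On the cone, $\mu^b$ and $\pi_n$ differ by $O(l^2/L)$ in total variation (Section A). Even if the cone reaches the ends, (4) and (A2) give $|\mu(a_T)-\mu(a)|\le C|g|(J+T)$, while $|\Xi^n_T(a)|\le CJ$. Hence
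$$\mathbb E\Big|\frac{\mu(a_T)-\mu(a)}g-\Xi_T^n(a)\Big|^2\le C\big(T^8L^{-2}+T^4e^{T-d/2}\big).\tag{20}$$

To prove (i), enclose the support of $a$ in an interval, and take $n_-=\delta$, $n_+=1-\delta$. Let $L\to\infty$, translating $a$ so that $d\to\infty$ and the local density tends to $n$. By (16), (20) and the continuity of $\Xi_T^n$ in $n$,
$$\mathbb E|\Xi^n_{T'}(a)-\Xi^n_T(a)|^2\le C_kT^{-1/6}\qquad\text{for all }T'\ge T.$$
The martingale convergence theorem gives (i).

The first claim of (ii) is (16) at $T=0$. Eq. (3) follows from (16), (20) and (i) with $T=d^{1/5}$, summed over a basis of observables of the cell.

For (iii), consider the event that a single gate meets $b=(x,x+1)$ during $[-1,0]$, and that it acts on $b$. Then $\Xi_1^n(a)=\mathrm{Tr}(w_Ua)$ for $a$ supported on $b$. For $a=\eta_x$ this has mean $p>0$. For $a=a_{x,x+1}$ it is non-zero with positive probability, since $w_U$ is not almost surely diagonal by (H2), and its off-diagonal element has a uniform phase by (H1). The variance of a martingale increases, which gives the lower bounds.

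Finally, as long as the cones of $x$ and $y$ are disjoint, the evolution of $a_{xy}$ has zero diagonal, so $\Xi^n_T(a_{xy})=0$. At $T=|x-y|/8$ the cones have met with exponentially small probability, and (i) concludes. ∎

**Conclusion.–** For the driven chains considered here, the fluctuations in a small cell are produced by recent gates acting on the local density gradient. They are of first order in that gradient, and their law is determined by the equilibrium dynamics. For every observable of the chain, the noise fluctuations are smaller than the statistical ones by a factor $O(\sqrt{\log L}/L)$.

We have not optimised the exponents $1/6$ and $1/30$, and we do not know whether the logarithm in (1) is needed for non-local observables. The proofs use one dimension and the stated reservoir coupling through the explicit form of $\mu$. Energy-conserving Hamiltonian dynamics is not covered.

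**References**

[1] S. Goldstein, J. L. Lebowitz, R. Tumulka, N. Zanghì, Phys. Rev. Lett. 96, 050403 (2006); S. Popescu, A. J. Short, A. Winter, Nature Phys. 2, 754 (2006).

[2] M. Bauer, D. Bernard, T. Jin, *Universal fluctuations around typicality for quantum ergodic systems*, arXiv:1907.08081.

[3] D. Bernard, T. Jin, Phys. Rev. Lett. 123, 080601 (2019).

[4] V. Khemani, A. Vishwanath, D. A. Huse, Phys. Rev. X 8, 031057 (2018); T. Rakovszky, F. Pollmann, C. W. von Keyserlingk, Phys. Rev. X 8, 031058 (2018).

[5] M. J. Gullans, D. A. Huse, Phys. Rev. X 9, 021007 (2019).

[6] E. McCulloch, J. De Nardis, S. Gopalakrishnan, R. Vasseur, arXiv:2302.01355.

[7] P. Suchsland, B. Ware, V. D. Kurilovich, V. Smelyanskiy, K. Kechedzhi, arXiv:2611.23207.

[8] E. McCulloch, J. A. Jacoby, S. Gopalakrishnan, arXiv:2604.27074.

[9] D. Bernard, F. Hübner, S. Scopa, arXiv:2607.28255.

[10] M. Albert, D. Bernard, T. Jin, S. Scopa, S. Wei, arXiv:2601.16883; E. McCulloch, arXiv:2610.36048.

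[11] C. Landim, A. Milanés, S. Olla, arXiv:math/0608165.

[12] J. A. McLennan, Phys. Rev. 115, 1405 (1959).

[13] E. M. Stein, G. Weiss, Trans. Amer. Math. Soc. 87, 159 (1958).

[14] M. Frazier, F. Nazarov, I. Verbitsky, J. London Math. Soc. 90, 903 (2014).

[15] S. Corteel, L. K. Williams, Adv. Appl. Math. 39, 293 (2007).

[16] B. Derrida, M. R. Evans, V. Hakim, V. Pasquier, J. Phys. A 26, 1493 (1993).

[17] P. Diaconis, M. Shahshahani, Z. Wahrsch. Verw. Gebiete 57, 159 (1981).

[18] S. R. S. Varadhan, Ann. Inst. H. Poincaré Probab. Statist. 31, 273 (1995).

[19] T. Kato, *Perturbation Theory for Linear Operators*, Springer, Chapter IX.

---

# Supplementary Material

**A- The mean state**

We use the description of the SSEP by permutations [15], and rederive from it the matrix product relations of [16].

Let $\omega$ be a uniform permutation of $\{1,\dots,L+1\}$. Given $\omega$, let the $\eta_x$ be independent Bernoulli variables, of mean $n_-$ if $\omega(x)>x$ and $n_+$ otherwise. Call $\mu_L$ the resulting law. All its one-site conditional probabilities lie in $[\delta,1-\delta]$, so changing a bounded number of sites changes $\mu_L$ by a bounded factor.

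Exchanging $\omega(x)$ and $\omega(x+1)$ exchanges the means at $x$ and $x+1$, unless one of the two values is $x+1$. In that case the means $(n_-,n')$ become $(n',n_+)$, or conversely. Pairing permutations in this way gives, for configurations $\alpha,\alpha'$ on the two sides of $b=(x,x+1)$,
$$\mu_L(\alpha01\alpha')-\mu_L(\alpha10\alpha')=g\,\mu^b(\alpha,\alpha').\tag{A1}$$
Here $\mu^b$ is the law outside $b$ conditioned on $\omega(x)=x+1$. Deleting this position and this value from $\omega$ shows that
$$\mu^b(\alpha,\alpha')=\mu_{L-1}(\alpha0\alpha')+\mu_{L-1}(\alpha1\alpha').$$
At the two ends, only $\omega(1)=1$ and $\omega(L)=L+1$ respectively contribute, and
$$(1-n_-)\mu_L(1\alpha)-n_-\mu_L(0\alpha)=g\mu_{L-1}(\alpha)=n_+\mu_L(\alpha0)-(1-n_+)\mu_L(\alpha1).\tag{A2}$$

For $\alpha$ of length $L-1$, let $\Gamma_\alpha$ be the following loop of at most $2L$ steps. An extra occupied site travels through $\alpha$ from right to left, is emptied, travels back, and is refilled. Relations (A1) and (A2) say that the net probability current of the SSEP under $\mu_L$ is
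$$pg\sum_\alpha\mu_{L-1}(\alpha)\,\Gamma_\alpha.\tag{A3}$$
This current has no divergence, so $\mu=\mu_L$.

By (A1), $\mu-g\mu^b\otimes\eta_{x+1}$ commutes with the gates on $b$, which proves (4). Conditioning on one value of $\omega$ can be implemented by a single transposition, which alters the mean at no more than one other site. Hence $\mu^b\otimes1\le C\mu$. Likewise, the total weight of the loops in (A3) through any transition is at most $C|g|$ times the probability of its starting point. In particular, swapping two neighbouring sites multiplies $\mu$ by $1+O(g)$.

The values of $\omega$ at $l$ positions are within $O(l^2/L)$, in total variation, of independent uniform variables. On an interval of length $l$ containing $x$, the law $\mu^b$ is therefore within $O(l^2/L)$ of $\pi_n$, with $n=n_-+gx$.

Finally, let $\nabla_x$ be the difference under flipping $\eta_x$. Then
$$\mathrm{Var}_\mu f\le C\sum_x\mu(|\nabla_xf|^2).\tag{A4}$$
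For the variance given $\omega$, this follows from the Efron–Stein inequality. For $\bar f(\omega)=\mathbb E(f|\omega)$, the spectral gap of random transpositions [17] gives
$$\mathrm{Var}\,\bar f\le\frac CL\sum_{x<y}\mathbb E|\bar f(\omega\circ(xy))-\bar f(\omega)|^2.$$
A transposition affects only the sites $x$ and $y$. So each term is at most $C\mu(|\nabla_xf|^2+|\nabla_yf|^2)$, with $\nabla_{L+1}=0$.

**B- Moving letters**

We repeatedly use a *comparison of kernels*. Consider two seminorms defined by linear maps acting on at most three sites. For a fixed word elsewhere, the weights vary by a bounded factor. So if the kernel of the first seminorm is contained in that of the second, the first dominates the second up to a constant $C$.

By (H2), the kernel of $\mathcal E_b$ consists of the operators commuting with $U\otimes U$ for all $U\in\mathsf G$. By Schur–Weyl duality, such an operator on the bond has the form $\alpha+\beta\mathbb S$ in the sector with one particle per replica, where $\alpha,\beta$ are scalars and $\mathbb S$ exchanges the replicas. Its diagonal blocks in the other charge sectors are scalars.

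The swap belongs to $\mathsf G$ and acts with norm at most $1+C/L$. The transposition $\tau_{xy}$ of two sites is a product of $2|x-y|-1$ swaps, so
$$\|\tau_{xy}F-F\|^2\le C|x-y|\sum_{b\subset[x,y]}\mathcal E_b(F).\tag{B1}$$

*Proof of (6).* Let $z$ be the site next to $b$ on the side of $y$, and $b'$ the bond joining it to $b$. Suppose that $F\in\mathcal W$ is invariant under all gates on $b$ and $b'$.

The interaction gate $e^{i\varphi\eta_x\eta_{x+1}}$ multiplies a word with a marker next to an exchange by $e^{\pm i\varphi}$. Since $F$ is also invariant under permutations of the three sites, none of its words has both a marker and an exchange there.

Thus $M_zF$ is diagonal on $b$. It is also invariant under the gates on $b$, so $\beta=0$ and $D_bM_zF=0$. Comparison of kernels now gives, for all $F\in\mathcal W$,
$$\|M_zD_bF\|^2\le C\big(\mathcal E_b(F)+\mathcal E_{b'}(F)\big).$$
For general $y$, use $\|M_yD_bF\|\le C\|M_zD_b\tau_{zy}F\|$ and (B1). ∎

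*Proof of (7).* Transposing $x$ with $1$ and using (B1),
$$\sum_x\|F-(\mathcal R_x^-)^{\otimes2}F\|^2\le CL^2\mathcal E(F).$$
The term $x$ dominates the squared norm of the part of $F$ with an exchange at $x$. It also dominates the squared flip differences at $x$, in either replica, of the diagonal part of $F$. The first fact controls the off-diagonal part of $F$. The second controls the diagonal part, by (A4) tensorised over the two replicas. ∎

**C- Coercivity**

Consider the positive operator $\mathcal L_2(F^*F)-F^*\mathcal L_2F-(\mathcal L_2F)^*F$. A bond contributes $\int|R_U^{\otimes2}F-F|^2dm$ to it. By Kadison–Schwarz, a reservoir term $p(\mathcal R-1)$ contributes at least $p|\mathcal RF-F|^2$. Taking expectations,
$$-2\mathrm{Re}\langle F,\mathcal L_2F\rangle\ge c\,\mathcal E(F)-\sum_b\mathrm{Tr}(\Sigma_bF^*F).\tag{C1}$$

The form $\mathrm{Tr}(\Sigma_bF^*F)$ is a sum over the words outside $b$, without cross terms. It vanishes on the range of $\Pi_b\otimes\Pi_b$, because $w_U$ is traceless. It involves only $Z_bF$, where $Z_b$ selects the columns with one particle on $b$ in each replica. Hence, for any projection $N$ on a set of words specified outside $b$,
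$$|\mathrm{Tr}\,\Sigma_b(NF)^*NF|\le Cg^2\|Z_bNF\|\,\min\{\|Z_bNF\|,\|ND_bF\|\}.\tag{C2}$$

*Proof of (9).* On each bond, apply the computation leading to (C1) to $(1-N_{b,r})F$ with common noise, and to $N_{b,r}F$ with independent noise. The positive terms add up to at least
$$c\,\mathcal E(F)+c\sum_b\|N_{b,r}D_bF\|^2.$$
By (6), $\sum_b\|(1-N_{b,r})D_bF\|^2\le Cr^3\mathcal E(F)$. So the positive terms are at least $c(1+r)^{-3}\mathcal E_0(F)$.

Since $\mu^{\otimes2}\circ\mathcal L_0=0$, what remains is the sum of the forms (C2) with $N=1-N_{b,r}$. By (7), it is at most
$$Cg^2\sqrt L\,\|F\|\,\mathcal E_0(F)^{1/2}\le CL^{-1/2}\mathcal E_0(F),$$
which is negligible for $r\le L^{1/7}$. ∎

*Proof of (8).* Multiplication on the left by the global replica exchange $\mathbb S$ interchanges markers and exchanges. It preserves $F^*F$ and every $\mathcal E_b(F)$, and commutes with $Z_b$. So when (C2) is combined with (6), any non-neutral letter can serve as a marker.

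Let $O_{b,r}$ project on words whose letters outside $b$, at distance less than $r$ from $b$, are all neutral. We claim that, for dyadic $r\le L/2$,
$$X_r^2:=\sum_b\|Z_bO_{b,r}F\|^2\le CLr^{-2}\|F\|^2+Cr^2\mathcal E(F).\tag{C3}$$
This is trivial for $r=1$. In the range of $Z_b$, the two letters on $b$ are either both neutral or both non-neutral. Let $Z_b'$ select the second case. The numbers $\alpha,\beta$ of Section B are coefficients of words of this kind. By comparison of kernels, we may therefore replace $Z_b$ by $Z'_b$ in $X_r^2$, at the cost of a constant factor and an additive $C\mathcal E(F)$.

For $b=(x,x+1)$ in the left half of the chain and $1\le j\le r/2$, transpose the sites $x+1$ and $x+1+j$. The right half is treated symmetrically. In the resulting word, $x$ is non-neutral and the $r-1$ sites to its left, where they exist, are neutral. Moreover, $j$ is determined by the word and $x$. A given word thus arises from at most $CL/r$ pairs $(b,j)$. Summing over $b$, averaging over $j$ and using (B1) proves (C3).

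Now classify the terms of $\sum_b\mathrm{Tr}(\Sigma_bF^*F)$ by the position and type of the non-neutral letter nearest to $b$, outside $b$. By (C2), (6) and Cauchy–Schwarz, those where it lies at a distance in $[r,2r)$ contribute at most
$$Cg^2X_r\,r^{3/2}\mathcal E(F)^{1/2}.$$
Those where the distance is at least $R$, or where there is no such letter, contribute at most $Cg^2X_R^2$. Sum over dyadic $r<R$, and use (C3), (7) and $|g|\le1/L$:
$$\Big|\sum_b\mathrm{Tr}(\Sigma_bF^*F)\Big|\le C\Big(\sqrt{R/L}+\frac{R^{5/2}}{L^2}+\frac L{R^2}\Big)\mathcal E(F).$$
For $R$ dyadic and of order $L^{3/5}$, the bracket is $O(L^{-1/5})$. With (C1), this proves (8). ∎

**D- Independent replicas**

It remains to prove (18). Let $\mathcal E_1(A)=-\mathrm{Re}\langle A,\mathcal LA\rangle$. The computation leading to (C1), now without remainder, gives $\mathcal E_1(A)\ge c\sum_b\|q_bA\|^2$.

By (H1), $\mathcal L$ preserves the orthogonal decomposition into diagonal and off-diagonal operators. Off-diagonal operators obey
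$$\|A\|^2\le\sum_b\|q_bA\|^2\le C\mathcal E_1(A),$$
so they decay at a rate of order one. For diagonal ones, apply (7) to $A\otimes1$. With $P^0A=A-\mu(A)$, we obtain $\|P_tP^0\|\le e^{-ct/L^2}$.

*A sector condition.* We show that
$$|\langle B,\mathcal LA\rangle|\le C\,\mathcal E_1(A)^{1/2}\mathcal E_1(B)^{1/2}.\tag{D1}$$
For off-diagonal operators, a bond contributes at most $C(\|q_bB\|+|g|\|B\|)\|q_bA\|$, and the reservoirs at most $C\|A\|\|B\|$. This suffices.

For diagonal operators, only the antisymmetric part needs attention, and we use a loop decomposition as in [18]. On each loop of (A3), a constant may be subtracted from $B$. So the loop contributes at most its weight times
$$C\sum|\nabla A|\sum|\nabla B|\le CL\Big(\sum|\nabla A|^2\Big)^{1/2}\Big(\sum|\nabla B|^2\Big)^{1/2},$$
where the sums run over its steps. The total loop weight through a transition is at most $C\mu/L$, and (D1) follows.

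Under (D1), $P_t$ and its adjoint are bounded analytic semigroups, with $\|\mathcal LP_t\|\le C/t$ [19]. Therefore
$$\sum_b\|q_bP_tA\|^2+\sum_b\|q_bP_t^*A\|^2\le\frac Ct\|A\|^2.\tag{D2}$$

*The kernel.* For any operators $Y_b$,
$$\sum_b\|Y_b^{\otimes2}F\|^2\le\sup_b\|Y_b\|^2\sum_b\|(Y_b\otimes1)F\|^2.$$
With $Y_b=q_bP_t$, this gives $\|\mathcal DP_t^{\otimes2}\|^2\le Ct^{-1}(1+t)^{-1}$. With $Y_b=q_b^*P_t^*P^0$ and $q_b^*=q_b+O(g)$, it gives
$$\|(P_tP^0)^{\otimes2}\mathcal D'\|^2\le\frac C{1+t}\Big(\frac1t+\frac{e^{-ct/L^2}}L\Big)\le\frac C{1+t}\Big(\frac1t+\frac1{\sqrt t}\Big).$$
The product of these two maps is $\kappa(2t)$, which proves the second bound in (18).

*The source.* We have $\|\phi^0(t)\|^2\le\sum_b\|q_bP_ta\|^4$. For $t\le1$ this is bounded, by the cone estimate. For $t\ge1$, the off-diagonal part of $a$ gives an exponentially small contribution. Let $f_t$ be the evolution of its diagonal part.

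In the usual coupling of two copies of the SSEP, a single discrepancy performs a symmetric walk, absorbed at $0$ and $L+1$. Hence
$$\sup_y\|\nabla_yf_t\|_\infty\le C_kt^{-1/2},\qquad\sum_y\|\nabla_yf_t\|_\infty\le C_k.$$
By (A4), $\mathrm{Var}_\mu f_t\le C_kt^{-1/2}$. Applying (D2) from time $t/2$ then gives $\sum_b\|q_bf_t\|^2\le C_kt^{-3/2}$.

Next, couple two copies that differ by a swap on $b$. When the two discrepancies are adjacent, use independent clocks on the bond between them, so that they annihilate when either clock rings. Freeze a discrepancy at $0$ or $L+1$ when it is absorbed.

As long as one discrepancy survives, their distance is positive and performs a simple symmetric walk, started at $1$, with jump rate at least $2p$. Survival up to time $t/2$ thus has probability $O(t^{-1/2})$. Combined with the bound on $\nabla_yf_{t/2}$, this gives $\|q_bf_t\|_\infty\le C_k/t$.

Therefore $\sum_b\|q_bf_t\|^4\le C_kt^{-7/2}$, which is the first bound in (18). ∎
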